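# Fair Strategyproof Partitions for Peer Assessment: Random (Δ+1)-Colorings with Near-Independent Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

Peer assessment is commonly made strategyproof by splitting the submissions into subsets and deciding outcomes within each subset. A uniformly random split spreads the strong submissions evenly but gives up expertise. Dhull, Jecmen, Kothari and Shah showed that graph coloring preserves expertise, and left open whether such partitions can be guaranteed fair. We show that they can.

For every graph of maximum degree $\Delta$ and every $r\ge\Delta+1$, we efficiently sample a proper $r$-coloring under which every sum of per-vertex functions has the same mean as under independent uniform colors, and at most 16 times the variance. We also sample exactly equitable colorings, as in the Hajnal–Szemerédi theorem. For bounded summands these have Gaussian-type tails, up to an additive $O(r^9\log(n/\delta))$ on $n$ vertices at failure probability $\delta$.

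Consequently, with one-to-one authorship and load $k$, a partition into $r=2k+1$ subsets can keep the optimal assignment and miss at most $2\sqrt{rm}$ of the best $m$ submissions in expectation, for every fixed ordering of the submissions. For $r\le m\le n/2$, no partition into $r$ subsets with equal quotas improves on this by more than an absolute constant factor. With two subsets, we obtain the same fairness and an expertise ratio that tends to the optimal $\frac{k+1}{2k+1}$ as $n$ grows.

## 1 Introduction

Students grade classmates, applicants review competing proposals, and authors review for the conferences they submit to. When good outcomes are scarce, an evaluator can gain by scoring rivals harshly. The standard remedy is partitioning [2, 3, 4]. Submissions compete only within subsets, and nobody evaluates a submission in their own subset.

A partition has two further jobs. It should allow *expertise*, by letting each submission be assigned its most suitable evaluators. It should also be *fair*: if one subset receives too many strong submissions, some of them lose to weaker submissions elsewhere. Fairness is difficult because the partition must be chosen without using the evaluations, so the strengths are unknown.

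A uniformly random partition is fair, but with two subsets it guarantees only about half of the optimal expertise. Dhull et al. [1] instead color the graph of the optimal assignment. With load $k$, they keep the optimal fraction $\frac{k+1}{2k+1}$ using two subsets, and everything using $2k+1$ subsets. Their partitions are deterministic and can be very unfair. They observed fair outcomes on conference data and asked for a theory. Xu et al. [4] prove a fairness guarantee under the assumption that the true ranking is uniformly random, which excludes any link between strength and topic.

This paper asks: *can a partition that preserves expertise be as fair as a random one, whatever the strengths of the submissions?* In graph terms, we need a random proper coloring with only $\Delta+1$ colors that splits every fixed vertex set about as evenly as independent colors would.

Earlier coloring results do not provide this. The Hajnal–Szemerédi theorem [5] balances only the class sizes. With $\Delta+1$ colors and bounded weights, Pemmaraju and Srinivasan [6] give each class a $1-1/e$ fraction of its share, less an error term. For known weights, Barman and Viswanathan [7] balance the classes, up to one vertex, within a factor 2 using $\Delta+1$ colors and within $1+\varepsilon$ using $\widetilde O(\Delta/\varepsilon^2)$ colors. Chatterjee's concentration inequality for uniform colorings [8] and the sampler for equitable colorings of Kuchukova, Perkins and Povill [9] both need more than $2\Delta$ colors. Nir and Peleg [10] control the class sizes of local algorithms by bounded differences, with a loss that grows with the number of vertices one random seed can influence.

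**Our main contributions** are as follows.

1. We sample proper $(\Delta+1)$-colorings whose variance is within a factor 16 of independent colors, for every graph and every additive statistic (Theorem 1). No factor below 2 is possible.
2. We prove a randomized Hajnal–Szemerédi theorem. The coloring is exactly equitable, and bounded additive statistics have Gaussian-type tails up to an additive term polynomial in the number of colors and logarithmic in $n$ (Theorem 2).
3. We deduce that fairness within a constant factor of optimal costs no expertise with $2k+1$ subsets, and asymptotically no additional expertise in the worst case with two subsets (Theorems 3 and 4).
4. We extend the multi-subset guarantee to arbitrary authorship, with a number of subsets that depends on the authorship and load degrees (Section 4).

Our main technique is to color the vertices in uniformly random order, each from a distribution that averages those of its neighbors. Every neighbor then discards one color, even when it is not forced to. The discarding device comes from the fractional packing theorem of Cambie, Cames van Batenburg, Davies and Kang [11], which concerns marginal probabilities. The averaging rule is what permits a random order, and the random order is what makes the variance bound independent of $\Delta$. Theorem 2 also uses the Gram–Schmidt walk [12, 13], repeated halving as in kernel thinning [14], and the recoloring argument of Kierstead and Kostochka [15, 16].

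## 2 Background and Problem Formulation

### 2.1 Assignments

We use the model of [1]. Until Section 4, each of $n$ agents authors exactly one submission, and we index both by $V=[n]$. Each agent–submission pair has a similarity in $[0,1]$. An assignment with load $k$ is a set of pairs in which every agent and every submission appears $k$ times, and no agent is paired with their own submission. An assignment $\mathcal M^*$ of maximum total similarity, denoted $\mathsf{Opt}$, can be computed in polynomial time.

### 2.2 Strategyproofness via Partitioning

The *conflict graph* of an assignment joins two submissions if an author of one evaluates the other. Its maximum degree is at most $2k$. An assignment *respects* a partition $C_1,\dots,C_r$ of $V$ if the partition is a proper coloring of this graph.

Suppose the partition does not depend on the evaluations, and outcomes in each subset depend only on the scores given to that subset's submissions. Then no agent can affect their own outcome.

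A proper coloring is *equitable* if its class sizes differ by at most one. Throughout, $r\ge2$.

### 2.3 Evaluation Metrics

We measure expertise by total similarity relative to $\mathsf{Opt}$.

For fairness, fix an ordering of the submissions by strength. It may depend arbitrarily on the similarities, but not on the random partition. Let $T_m$ be the best $m$ submissions, and define
$$\mathsf{Loss}_m=\sum_{c=1}^r\Big(|T_m\cap C_c|-\frac mr\Big)_+=\frac12\sum_{c=1}^r\Big||T_m\cap C_c|-\frac mr\Big|.$$
When $r$ divides $m$ and each subset accepts its best members up to a quota of $m/r$, this is the number of rejected members of $T_m$.

More generally, let $W=(W_v)_{v\in V}$ be functions $W_v:[r]\to\mathbb R$. Let $\overline W_v$ and $\sigma_v^2$ be the mean and variance of $W_v$ at a uniform color. For a coloring $\chi$, put
$$\operatorname{dev}_W(\chi)=\sum_v\big(W_v(\chi(v))-\overline W_v\big),\qquad \sigma^2=\sum_v\sigma_v^2 .$$
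Under independent uniform colors, $\operatorname{dev}_W$ has mean zero and variance $\sigma^2$. Our algorithms are never given $W$.

## 3 Theoretical Results

### 3.1 Baselines and a Worst-Case Lower Bound

Independent colors give $\mathbb E\,\mathsf{Loss}_m\le\frac12\sqrt{rm}$ by Cauchy–Schwarz, but they ignore the conflict graph. A deterministic partition can have $\mathsf{Loss}_m=(1-1/r)m$ for any $m\le n/r$, since $T_m$ may lie inside one subset. The first of these rates is the best possible.

**Proposition 1.** *Let $r\le m\le n/2$. For every random partition into $r$ subsets, some ordering has $\mathbb E\,\mathsf{Loss}_m\ge\sqrt{rm}/70$.*

*Proof.* Fix the partition and choose $T_m$ uniformly. For a subset $C$, let $Z=|T_m\cap C|$ and $\mu=\mathbb EZ$. It suffices to show that $\mathbb E|Z-m/r|\ge\sqrt{m/r}/35$. This follows from Jensen's inequality if $|\mu-m/r|\ge m/(2r)$.

Otherwise $1/(2r)\le|C|/n\le3/4$, so $Z$ has variance $\nu\ge m/(16r)\ge1/16$. A hypergeometric variable is distributed as a sum of independent Bernoulli variables [18]. Hence $\mathbb E(Z-\mu)^4\le3\nu^2+\nu\le19\nu^2$. Hölder's inequality gives $\mathbb E|Z-\mu|\ge\sqrt{\nu/19}$, and $\mathbb E|Z-m/r|\ge\frac12\mathbb E|Z-\mu|$. ∎

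### 3.2 Averaging Algorithm

Let $G$ be a graph on $V$ with maximum degree less than $r$. Write $N(u)$ and $N[u]$ for open and closed neighborhoods.

The algorithm maintains a set $U$ of uncolored vertices and a list $L_u\subseteq[r]$ for each $u\in U$. Whenever a vertex is colored, each uncolored neighbor discards exactly one color. For $u\in U$, write
$$d_u=|N(u)\cap U|,\qquad a_u=|L_u|-1=r-1-|N(u)\setminus U|,$$
so that $d_u\le a_u$. Let $x_u\in\mathbb R^r$ be the uniform distribution on $L_u$ if $u\in U$, and the point mass at the color of $u$ otherwise.

For a distribution $p$ on colors, let $\Pi_up$ be the law of the following color: draw from $p$, and if the result is outside $L_u$, replace it by a uniform element of $L_u$. We seek distributions $p_u$ on $L_u$ satisfying
$$p_u=x_u+\frac1{a_u}\sum_{v\in N(u)\cap U}(\Pi_up_v-x_u)\qquad(u\in U),\tag{1}$$
read as $p_u=x_u$ when $d_u=0$.

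Since $d_u\le a_u$, the right side is a convex combination of distributions on $L_u$. Brouwer's fixed-point theorem therefore gives a solution. All constraints are linear, so linear programming finds one.

> **Algorithm 1: Averaging Algorithm**
>
> 1. Set $U\leftarrow V$ and $L_u\leftarrow[r]$ for all $u$.
> 2. While $U\neq\emptyset$:
>    - (a) Solve (1), and choose $v\in U$ uniformly.
>    - (b) Give $v$ a color $c\sim p_v$ and remove $v$ from $U$.
>    - (c) Each $u\in N(v)\cap U$ discards $c$ if $c\in L_u$, and otherwise discards a uniform element of $L_u$.

**Theorem 1.** *For every graph of maximum degree less than $r$, Algorithm 1 returns a proper $r$-coloring $\chi$ in expected polynomial time. For every $W$,*
$$\mathbb E\operatorname{dev}_W(\chi)=0\qquad\text{and}\qquad\mathbb E\operatorname{dev}_W(\chi)^2\le16\sigma^2 .$$

Call an outcome of steps (b) and (c) a *move at $v$*. In a given state, $\mathbb E_v$ denotes expectation over the move at $v$, and $\partial\Phi$ denotes the resulting change in a quantity $\Phi$. We first show that each $x_u$ is a martingale.

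**Lemma 1.** *In every state, $\sum_{v\in U}\mathbb E_v[\partial x_u]=0$ for every vertex $u$.*

*Proof.* We may assume $u\in U$. Let $e_c$ be the point mass at $c$. Giving $u$ the color $c$ changes $x_u$ by $e_c-x_u$, and discarding $c$ changes it by $-(e_c-x_u)/a_u$. In a move at a neighbor $v$, the color discarded by $u$ has law $\Pi_up_v$. The claim is therefore exactly (1). ∎

Center the functions so that $\overline W_u=0$. Put $m_u=\langle W_u,x_u\rangle$ and $f=\sum_um_u$. Then $f$ starts at zero and ends at $\operatorname{dev}_W(\chi)$.

We bound the squared increments of $f$ by a potential with two parts. The first uses $\operatorname{Var}_u$, the variance of $W_u$ under $x_u$. The second pays for the rare moments when a vertex with many uncolored neighbors is adjacent to a vertex with a short list.

For an ordered adjacent pair $(u,v)$, let $\xi_{uv}=(d_v-5a_u)_+$ if $u,v\in U$, and $\xi_{uv}=0$ otherwise. This depends only on $U$. Let $\zeta_{uv}(U)$ be the expected value of $\xi_{uv}$ just before $v$ is removed, when $U$ is emptied in uniformly random order. Set $\zeta_{uv}(U)=0$ if $v\notin U$. Define
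$$\Psi=\frac{32}3\sum_u\operatorname{Var}_u+\frac{4r}3\sum_u\sigma_u^2\sum_{v\in N(u)}\zeta_{uv}(U)\ \ge0 .$$

**Lemma 2.** *Initially $\Psi\le16\sigma^2$. In every state,*
$$\sum_{v\in U}\mathbb E_v\big[\partial\Psi+(\partial f)^2\big]\le0.\tag{2}$$

*Proof.* We begin with (2). For a move at $v$, Cauchy–Schwarz gives
$$(\partial f)^2\le4(\partial m_v)^2+\frac43\sum_{u\in N(v)\cap U}d_v(\partial m_u)^2 .$$
If $u$ discards $c$, then
$$(\partial m_u)^2=\frac{(W_u(c)-m_u)^2}{a_u^2}\le\sum_{c'\in L_u}(W_u(c')-m_u)^2\le\sum_{c'\in L_u}W_u(c')^2\le r\sigma_u^2 .$$
Hence $d_v(\partial m_u)^2\le5a_u(\partial m_u)^2+r\sigma_u^2\xi_{uv}$.

For $u\in U$, let $Q_u=\mathbb E_u(\partial m_u)^2=\sum_cp_u(c)(W_u(c)-m_u)^2$. Equation (1) implies that $\sum_{v\in N(u)\cap U}\Pi_up_v\le a_up_u$ coordinatewise. Therefore
$$\sum_{v\in N(u)\cap U}a_u\,\mathbb E_v(\partial m_u)^2\le Q_u .$$
Combining these estimates,
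$$\sum_{v\in U}\mathbb E_v(\partial f)^2\le\frac{32}3\sum_{u\in U}Q_u+\frac{4r}3\sum_u\sigma_u^2\sum_{v\in N(u)}\xi_{uv}.$$

Since $\operatorname{Var}_u=\langle W_u^2,x_u\rangle-m_u^2$, Lemma 1 gives, for $u\in U$,
$$\sum_{v\in U}\mathbb E_v[\partial\operatorname{Var}_u]=-\sum_{v\in U}\mathbb E_v(\partial m_u)^2\le-Q_u .$$
Conditioning on the first vertex of the random order gives
$$\sum_{z\in U}\big(\zeta_{uv}(U\setminus\{z\})-\zeta_{uv}(U)\big)=-\xi_{uv}.$$
The last three displays prove (2).

For the initial value, it suffices to show that $r(r-1)\zeta_{uv}(V)\le4$. If $r\le6$, then $d_v\le5\le5a_u$ whenever $u,v\in U$, so $\zeta_{uv}=0$. Assume $r\ge7$.

Generate the order by independent uniform times in $[0,1]$, and condition on $v$ having time $1-y$. With probability $y$, the vertex $u$ comes later. Condition on this too. For each other vertex $z$, the indicator $I_z$ of coming after $v$ is an independent Bernoulli($y$) variable.

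Pad each of $N(v)\setminus\{u\}$ and $N(u)\setminus\{v\}$ to size $r-2$ with new vertices. This can only increase $d_v-5a_u$. Thus
$$d_v-5a_u\le-4+\sum_zb_zI_z,$$
where $b_z$ is $1$, $-5$ or $-4$ according as $z$ lies in only the first set, only the second, or both.

Take $\lambda=4/3$ and $\beta=2-\lambda-\lambda^{-5}>0.429$. We have $\mathbb E\lambda^{bI_z}\le\exp(y(\lambda^b-1))$ and $\lambda^{-4}-1\le(\lambda-1)+(\lambda^{-5}-1)$. It follows that
$$\mathbb E\lambda^{d_v-5a_u}\le\lambda^{-4}e^{-\beta(r-2)y}.$$
Using $t_+\le\lambda^t/(e\ln\lambda)$,
$$\zeta_{uv}(V)\le\frac{\lambda^{-4}}{e\ln\lambda}\int_0^\infty ye^{-\beta(r-2)y}\,dy\le\frac{2.2}{(r-2)^2}.$$
Finally, $r(r-1)/(r-2)^2\le42/25$ for $r\ge7$, and $2.2\cdot42/25<4$. ∎

*Proof of Theorem 1.* No list is ever empty or contains the color of a colored neighbor, so $\chi$ is proper. The algorithm solves $n$ linear programs of polynomial size. Since $v$ is chosen uniformly, Lemma 1 makes $f$ a martingale. Its final second moment is the expected sum of its squared increments. By Lemma 2 and $\Psi\ge0$, this is at most $16\sigma^2$. ∎

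The complete graph shows that $\Delta+1$ colors are needed. The constant 16 cannot be lowered below 2. To see this, take $K_{r-1,r-1}$, and for each color $c$ let $W_v^c=\pm\mathbf 1_{\{c\}}$, with the sign given by the side of $v$. Each class of a proper coloring lies within one side, so
$$\frac1r\sum_c\operatorname{dev}_{W^c}^2=\frac1r\sum_c|C_c|^2\ge\frac{4(r-1)^2}{r^2}=2\sigma^2 .$$

### 3.3 Equitable Partitions

The class sizes of Algorithm 1 have mean $n/r$ and standard deviation at most $4\sqrt{n/r}$. The next result makes the coloring exactly equitable and gives exponential tails, at the cost of an additive term.

**Theorem 2.** *There are an absolute constant $C$ and an expected polynomial-time algorithm with the following property. Given an $n$-vertex graph of maximum degree less than $r\le n$, it returns a random equitable $r$-coloring $\chi$. For every $W$ with values in $[0,1]$ and every $\delta\in(0,\frac12]$, with probability at least $1-\delta$,*
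$$|\operatorname{dev}_W(\chi)|\le C\sigma\sqrt{\log(1/\delta)}+Cr^9\log(n/\delta).$$

*Proof sketch.* We perform the moves of Algorithm 1 in rounds of mutually distant moves. Within a round, we correlate the moves so that their effects on the class sizes nearly cancel, while other sums keep their concentration. The potential $\Psi$ then gives an exponential supermartingale. A small number of final recolorings makes the coloring equitable.

Appendix A contains the full proof.

### 3.4 Partitions With $2k+1$ Subsets

We now apply these colorings to the conflict graph of $\mathcal M^*$.

**Theorem 3.** *Let $r=2k+1\le n$. For any similarities, one can sample in expected polynomial time a partition into $r$ subsets that $\mathcal M^*$ respects, so that the total similarity is $\mathsf{Opt}$. Either of the following guarantees can be obtained for every fixed ordering.*

*(a) $\mathbb E\,\mathsf{Loss}_m\le2\sqrt{rm}$ for every $m$.*

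*(b) The partition is equitable, and every subset $C_c$ satisfies*
$$\mathbb E\max_m\Big||T_m\cap C_c|-\frac mr\Big|=O\big(\sqrt{n/r}+r^9\log^2n\big).$$

*Proof.* For $T\subseteq V$ and a color $c$, let $W_v=\mathbf 1_{\{c\}}$ for $v\in T$ and $W_v=0$ otherwise. Then $\operatorname{dev}_W=|T\cap C_c|-|T|/r$ and $\sigma^2\le|T|/r$. For $T=T_m$, Theorem 1 gives $\mathbb E|\operatorname{dev}_W|\le4\sqrt{m/r}$. Summing over colors proves (a).

For (b), use Theorem 2. The ordering has at most $n/2^j$ dyadic intervals of length $2^j$. By a union bound and integration of the tail, their largest deviation has expectation
$$O\Big(\sqrt{(2^j/r)\log(2n/2^j)}+r^9\log n\Big).$$
Each $T_m$ is a disjoint union of dyadic intervals of distinct lengths. Summing over $0\le j\le\log_2n$ proves (b). ∎

Part (a) matches Proposition 1 up to an absolute constant. Part (b) concerns the Kolmogorov–Smirnov distance that [1] examined experimentally. For fixed $k$ and large $n$, it bounds the expected distance between any two subsets by $O(\sqrt{r/n})$, as for a uniformly random partition.

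The assignment here does not depend on the partition, so the partition can be drawn after the evaluations arrive. Theorem 3 then also applies to the ordering by actual review scores.

### 3.5 Partitions With Two Subsets

With two subsets, no algorithm can guarantee more than $\frac{k+1}{2k+1}\mathsf{Opt}$ [1, Theorem 1]. For fixed $k$, a fair partition attains this limit asymptotically.

> **Algorithm 2: Fair Bisection**
>
> 1. Color the conflict graph of $\mathcal M^*$ by Algorithm 1 with $2k+2$ colors.
> 2. Let $A$ be the union of $k+1$ uniformly chosen color classes.
> 3. Move a uniformly random set of $\big||A|-n/2\big|$ vertices from the larger of $A$ and $V\setminus A$ to the smaller.
> 4. Return this partition and a maximum-similarity assignment with load $k$ that respects it.

**Theorem 4.** *Let $n\ge12k$ be even. For any similarities, Algorithm 2 has expected total similarity at least*
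$$\Big(\frac{k+1}{2k+1}-\frac4{\sqrt n}-\frac{4k}n\Big)\mathsf{Opt}.$$
*For every fixed ordering and every $m$, it has $\mathbb E\,\mathsf{Loss}_m\le2\sqrt{2m}$.*

*Proof.* Conditional on the chosen colors, Theorem 1 gives, for every $w\in\mathbb R^V$,
$$\mathbb E\big(w(A)-w(V)/2\big)^2\le4\|w\|_2^2.\tag{3}$$

Take $w=\mathbf 1_{T_m}-m/n$, so that $w(V)=0$ and $\|w\|_2^2\le m$. After step 3, $\mathsf{Loss}_m$ is the absolute weight of either side. Given $A$, the weight remaining on the larger side has mean at most $|w(A)|$ in absolute value. Its variance is at most $\|w\|_2^2/2$, because at most half of that side is removed, by sampling without replacement. Hence $\mathbb E\,\mathsf{Loss}_m^2\le4.5m$, which proves the fairness claim.

The two ends of a pair in $\mathcal M^*$ have different colors, so step 2 separates them with probability $\frac{k+1}{2k+1}$. By (3) with $w\equiv1$, step 3 moves at most $2\sqrt n$ vertices in expectation. It therefore reunites a given pair with probability at most $4/\sqrt n$.

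It remains to complete the separated pairs to loads exactly $k$ without repeating a pair. Those from the agents of one side to the submissions of the other form a bipartite graph with $n/2$ vertices per side and degrees at most $k$. Call a vertex *deficient* if its degree is below $k$. Add edges between nonadjacent deficient vertices on opposite sides while possible. All remaining deficient agents and submissions are then mutually adjacent, so fewer than $k^2$ edges are missing.

Given a deficient agent $x$ and a deficient submission $y$, at least $k(n/2-3k)\ge kn/4$ edges $x'y'$ have $x'\notin N(y)$ and $y'\notin N(x)$. Replace the lightest of these by $xy'$ and $x'y$. This adds one edge, keeps the deficient vertices mutually adjacent, and loses at most a $4/(kn)$ fraction of the similarity. Fewer than $k^2$ repetitions lose at most a $4k/n$ fraction. Apply this in both directions. ∎

## 4 Arbitrary Authorship

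Now let submissions have several authors and agents have several submissions. The methods of [1, 4] keep each connected component of the authorship graph within one subset, which fails when a component is very large. We partition only the submissions, and allow an agent to have submissions in several subsets.

**Corollary 1.** *Fix any assignment of $n$ submissions in which nobody evaluates their own work. Suppose each submission has at most $h_p$ authors and $k_p$ evaluators, and each agent authors at most $h_a$ submissions and evaluates at most $k_a$. If $h_pk_a+h_ak_p<r\le n$, the assignment can be made strategyproof without alteration by a random partition into $r$ subsets satisfying either guarantee of Theorem 3.*

*Proof.* The conflict graph has maximum degree at most $h_pk_a+h_ak_p$. In a proper coloring, an agent evaluates nothing in any subset containing one of their submissions. The outcomes of all their submissions are thus unaffected by their evaluations. The proof of Theorem 3 uses only the degree bound. ∎

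The number of subsets can be large here, so it matters that the constant in Theorem 1 does not grow with $r$.

## 5 Discussion

Choosing a partition for expertise need not sacrifice the fairness of a random partition by more than a constant factor. Our results are theoretical, and we have not evaluated the algorithms on data. Theorem 1 has small explicit constants at every size. The additive term in Theorem 2 makes that result informative only when $n$ is large compared with $r$.

Three questions remain. The first is whether the additive term can be replaced by $O(\log(1/\delta))$, which would give a full Bernstein inequality for equitable $(\Delta+1)$-colorings. The second is the best constant in Theorem 1, which lies between 2 and 16. The third is whether a local rule can achieve an absolute constant without solving (1).

## References

1. K. Dhull, S. Jecmen, P. Kothari, N. B. Shah. Strategyproofing peer assessment via partitioning: The price in terms of evaluators' expertise. arXiv:2201.10631, 2022.
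2. N. Alon, F. Fischer, A. Procaccia, M. Tennenholtz. Sum of us: Strategyproof selection from the selectors. TARK, 2011.
3. H. Aziz, O. Lev, N. Mattei, J. S. Rosenschein, T. Walsh. Strategyproof peer selection using randomization, partitioning, and apportionment. *Artificial Intelligence*, 2019.
4. Y. Xu, H. Zhao, X. Shi, J. Zhang, N. B. Shah. On strategyproof conference peer review. arXiv:1806.06266, 2018.
5. A. Hajnal, E. Szemerédi. Proof of a conjecture of P. Erdős. *Combinatorial Theory and its Applications II*, 1970.
6. S. Pemmaraju, A. Srinivasan. The randomized coloring procedure with symmetry-breaking. ICALP, 2008.
7. S. Barman, V. Viswanathan. Equitable colorings of vertex-weighted graphs. arXiv:2605.09320, 2026.
8. S. Chatterjee. Concentration inequalities with exchangeable pairs. Ph.D. thesis, arXiv:math/0507526, 2005.
9. A. Kuchukova, W. Perkins, X. Povill. Sampling colorings with fixed color class sizes. arXiv:2603.08259, 2026.
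10. A. Nir, D. Peleg. Distributed near-equitable coloring in the LOCAL model. arXiv:2609.26190, 2026.
11. S. Cambie, W. Cames van Batenburg, E. Davies, R. J. Kang. List packing number of bounded degree graphs. arXiv:2303.01246, 2023.
12. N. Bansal, D. Dadush, S. Garg, S. Lovett. The Gram–Schmidt walk: A cure for the Banaszczyk blues. STOC, 2018.
13. C. Harshaw, F. Sävje, D. A. Spielman, P. Zhang. Balancing covariates in randomized experiments with the Gram–Schmidt walk design. *JASA*, 2024.
14. R. Dwivedi, L. Mackey. Kernel thinning. COLT, 2021.
15. H. A. Kierstead, A. V. Kostochka. A short proof of the Hajnal–Szemerédi theorem on equitable colouring. *Combinatorics, Probability and Computing*, 2008.
16. H. A. Kierstead, A. V. Kostochka, M. Mydlarz, E. Szemerédi. A fast algorithm for equitable coloring. *Combinatorica*, 2010.
17. A. Bernshteyn, C. T. Conley. Equitable colorings of Borel graphs. arXiv:1908.10475, 2019.
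18. V. A. Vatutin, V. G. Mikhailov. Limit theorems for the number of empty cells in an equiprobable scheme for group allocation of particles. *Theory of Probability and its Applications*, 1982.

# Appendix

## A Proof of Theorem 2

We use the following result. Running times count arithmetic operations.

**Theorem 5 (Gram–Schmidt walk [12], with the constant from [13]).** *Given vectors $b_i$ of Euclidean norm at most one, one can sample in polynomial time signs $\eta_i\in\{\pm1\}$ with $\mathbb E\eta_i=0$ such that $\mathbb E\exp\langle y,\sum_i\eta_ib_i\rangle\le\exp(\|y\|^2/2)$ for all $y$.*

### A.1 Balanced Sampling

The first lemma balances one known vector sum while preserving concentration for sums that are not known.

**Lemma 3.** *Let $P_1,\dots,P_N$ be efficiently samplable distributions on finite sets, and let $g_i$ be efficiently computable vector-valued functions with $\|g_i\|\le1$. One can efficiently sample jointly distributed $O_i\sim P_i$ such that:*

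*(i) for all $y$, $\ \mathbb E\exp\langle y,\sum_i(g_i(O_i)-\mathbb Eg_i)\rangle\le\exp(2\|y\|^2)$;*

*(ii) for all real functions with $|h_i|\le1/8$, $\ \mathbb E\exp\sum_ih_i(O_i)\le\exp\sum_i\mathbb E[h_i+12h_i^2]$.*

*Proof.* Let $J=\lceil\log_2N\rceil$, and draw $2^J$ independent candidates from each $P_i$. For $j=J,\dots,1$, pair up the $2^j$ remaining candidates of each index $i$. To a pair $\pi=(o,o')$ of index $i$, associate the vector
$$b_\pi=\tfrac1{\sqrt2}\Big(e_\pi,\ \tfrac12\big(g_i(o)-g_i(o')\big)\Big),$$
where the $e_\pi$ are orthonormal. (This augmentation is the one used in [13].) Apply Theorem 5 to all pairs together. Keep $o$ if $\eta_\pi=1$, and $o'$ otherwise. The last survivor of index $i$ is $O_i$. It has law $P_i$ because the signs are unbiased.

For functions $\phi=(\phi_i)$, let $M_j(\phi)$ be the sum over $i$ of the average of $\phi_i$ on its $2^j$ candidates. Then
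$$M_{j-1}(\phi)-M_j(\phi)=2^{-j}\sum_\pi\eta_\pi\big(\phi(o)-\phi(o')\big).$$

For (i), Theorem 5 applied to the second block of coordinates shows that step $j$ contributes a factor at most $\exp(4^{1-j}\|y\|^2)$. By Hoeffding's lemma and $2^J\ge N$, the initial sample contributes at most $\exp(\|y\|^2/2)$. The product is at most $\exp(2\|y\|^2)$.

For (ii), Theorem 5 applied to the first block gives, conditionally on the candidates at level $j$,
$$\mathbb E\exp M_{j-1}(\phi)\le\exp\big(M_j(\phi)+2^{1-j}M_j(\phi^2)\big).$$
Let $K_j=8(1-2^{-j})$ and $\phi=h+K_{j-1}h^2$. Then $\phi^2\le4h^2$, so the right side is at most $\exp M_j(h+K_jh^2)$. Iterating,
$$\mathbb E\exp M_0(h)\le\mathbb E\exp M_J(h+8h^2).$$
The initial candidates are independent, and $e^t\le1+t+t^2$ for $|t|\le1$. This gives (ii). ∎

### A.2 One Round of Moves

Fix a state of Algorithm 1 and a solution of (1). Put $D=r^3$, $\varepsilon=1/(4D)$ and $F=\sum_ux_u$. The vector $F$ starts at $(n/r,\dots,n/r)$ and ends at the vector of class sizes. For a move, let $g=\partial F/r$. Then $\|g\|\le1$, and $\sum_v\mathbb E_vg=0$ by Lemma 1.

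**Lemma 4.** *One can efficiently sample a set $R$ of moves, at vertices of pairwise distance at least 4 in $G$, such that:*

*(i) each $v\in U$ has a move in $R$ with probability $\varepsilon$;*

*(ii) for all $y$, $\ \mathbb E\exp\langle y,\sum_{e\in R}g(e)\rangle\le\exp(16D^2\|y\|^2)$;*

*(iii) for every real function $h$ on moves with $|h|\le1/120$,*
$$\mathbb E\exp\sum_{e\in R}h(e)\le\exp\Big(\varepsilon\sum_{v\in U}\mathbb E_v[h+120h^2]\Big).$$

*Proof.* Let $H$ join the vertices of $U$ at distance at most 3 in $G$. Its degrees are at most $D$. Greedily divide $U$ into $D^2+1$ batches, so that the closed $H$-neighborhoods within each batch are disjoint. We process the batches in order.

Put $\alpha=2\varepsilon$. Each unprocessed vertex has a weight $\omega_v$, initially $\varepsilon$. When $v$ is processed, it has one of three outcomes:

- with probability $\omega_v$, it adds a random move at $v$ to $R$ and *blocks*;
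- with probability $\alpha-\omega_v$, it only blocks;
- with probability $1-\alpha$, it does neither.

If $v$ blocks, its unprocessed $H$-neighbors get weight zero. Otherwise their weights are divided by $1-\alpha$. Weights never exceed $\varepsilon(1-\alpha)^{-D}\le\alpha$, so the probabilities are valid. The vertices with moves in $R$ are independent in $H$. However the outcomes within a batch are coupled, each weight is a martingale, which proves (i).

For a scalar or vector function $h$ on moves and values $\phi_u$, define
$$\Xi=\sum_{e\in R}h(e)+\sum_{u\text{ unprocessed}}\omega_u\phi_u,$$
$$Y_v=\mathbf 1[v\text{ adds a move }e]\,h(e)-\frac{\mathbf 1[v\text{ blocks}]}{1-\alpha}{\sum_u}'\omega_u\phi_u,$$
where $\sum'$ ranges over the unprocessed $H$-neighbors of $v$. Note that $\sum'\omega_u\le1/2$. With the $\phi_u$ fixed, processing $v$ changes $\Xi$ by
$$Y_v-\mathbb EY_v+\omega_v(\mathbb E_vh-\phi_v).\tag{4}$$

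First take $h=g$ and $\phi_u=\mathbb E_ug$, which is computable by linearity. Then $\|Y_v\|\le2$. We couple the outcomes in each batch by Lemma 3, using these vectors $Y_v/2$. This completes the definition of the sampler. Here $\Xi$ starts at zero, and by (4) each batch contributes a factor at most $\exp(8\|y\|^2)$. This proves (ii).

For (iii), put $\nu_u=\mathbb E_uh^2$ and
$$\phi_u=\mathbb E_uh+(24+96j_u/D)\,\nu_u,$$
where $j_u$ counts the unprocessed $H$-neighbors of $u$. Then $|\phi_u|\le2\sqrt{\nu_u}\le1/60$.

In each batch, first update the counts $j_u$ and then apply (4). The change in $\Xi$ due to $v$ is at most
$$Y_v-\mathbb EY_v-24\,\omega_v\nu_v-\frac{96}D{\sum_u}'\omega_u\nu_u .$$
Also $|Y_v|\le1/8$, and Cauchy–Schwarz gives
$$\mathbb EY_v^2\le2\omega_v\nu_v+\frac{2\alpha}{(1-\alpha)^2}\Big({\sum_u}'\omega_u\phi_u\Big)^2\le2\omega_v\nu_v+\frac8D{\sum_u}'\omega_u\nu_u .$$
By Lemma 3(ii), $e^{\Xi}$ is a supermartingale over batches. Comparing its initial and final values proves (iii). ∎

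### A.3 Restoring Exact Equitability

The next lemma follows by counting recolorings in the argument of [15, 16], which we reproduce for that purpose. Bernshteyn and Conley [17] prove a related statement for Borel graphs, with exponential dependence on $r$.

**Lemma 5.** *Let $G$ have maximum degree less than $r$. Any proper coloring $C_1,\dots,C_r$ can be made equitable in polynomial time by recoloring at most $2r^2\big(r+\sum_c(|C_c|-n/r)_+\big)$ vertices.*

*Proof.* First suppose the coloring is *nearly equitable*: one class $V^-$ has size $s-1$, one class $V^+$ has size $s+1$, and the rest have size $s$. We show that $r(r+1)$ recolorings suffice.

Draw an arc $X\to Y$ between distinct classes if some vertex of $X$ has no neighbor in $Y$. *Shifting* along a path moves one such vertex along each arc, and keeps the coloring proper. Let $\mathcal A$ consist of the $a$ classes that can reach $V^-$. Let $B$ be the union of the other $b=r-a$ classes. If $V^+\in\mathcal A$, one shift finishes.

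Otherwise $|B|=bs+1$. Every vertex of $B$ has a neighbor in each class of $\mathcal A$, so $G[B]$ has maximum degree less than $b$. Counting the edges at $V^-$ shows that $a\ge2$.

Order $\mathcal A$ as $X_0=V^-,X_1,\dots,X_{a-1}$ by distance to $V^-$. Call $X_j$ *terminal* if $j\ge1$ and every other class of $\mathcal A$ can reach $V^-$ while avoiding $X_j$. The last class is terminal. Let $X_\ell$ be the last nonterminal class, and put $t=a-1-\ell\ge1$. Some class $X^*$ after $X_\ell$ has no arc to a class before $X_\ell$. This is trivial if $\ell=0$, and otherwise holds because $X_\ell$ is nonterminal. So $X^*$ has arcs to at most $t$ classes of $\mathcal A$.

Call an edge $zy$ *solo* if $y\in B$, $z\in X_j$ for some $j>\ell$, and $z$ is the only neighbor of $y$ in $X_j$.

*Case 1: for some solo edge $zy$, the vertex $z$ has no neighbor in some other class $X\in\mathcal A$.* Move $z$ to $X$, put $y$ in the old class of $z$, and shift from $X$ to $V^-$ while avoiding that class. All classes of $\mathcal A$ now have size $s$. Continue on $G[B\setminus\{y\}]$, whose $b$-coloring is equitable or nearly equitable.

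*Case 2: there is no such edge.* Then the end $z$ of any solo edge has at most $b$ neighbors in $B$.

We claim that $t>b$. If not, every vertex of $X^*$ has at most $b+t\le2b$ neighbors in $B$. Give each edge between $X^*$ and $B$ weight 2 if it is solo, and weight 1 otherwise. The total weight is at least $2|B|$ and at most $2bs$, a contradiction.

Let $B'\subseteq B$ be the union of the $b'$ classes reachable from $V^+$, and let $d'$ denote degree in $G[B']$. Each $y\in B'$ has a neighbor in all $r-b'$ other classes. It therefore lies on at least $t-b'+1+d'(y)$ solo edges. Let $I\supseteq V^+$ be a maximal independent subset of $B'$. Since $\sum_{y\in I}(1+d'(y))\ge|B'|$, the number of solo edges at $I$ is at least
$$|I|(t-b')+b's+1>ts.$$
Hence some $z$ has solo edges to two vertices $y_1,y_2\in I$.

Shift from $V^+$ to the class of $y_1$, and remove $y_1$. This leaves $B\setminus\{y_1\}$ in $b$ classes of size $s$. One of them contains no neighbor of $z$. Move $z$ there, and put $y_1$ in the old class of $z$.

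The coloring is again nearly equitable. All classes of $\mathcal A$ still reach $V^-$, because the changed class was terminal and $z$ witnessed no arc within $\mathcal A$. The class of $y_2$ now has an arc to the changed class, so it reaches $V^-$ too.

Both cases decrease $b$. There are thus at most $r$ steps, including the final shift, and each recolors at most $r+1$ vertices.

For a general coloring, add a disjoint, properly colored clique on fewer than $r$ vertices so that the total number of vertices is $rs$. Move vertices from oversized to undersized classes until all classes have size $s$, temporarily deleting their edges. At most $r+\sum_c(|C_c|-n/r)_+$ vertices move.

Restore the edges one moved vertex at a time. If a conflict appears, move that vertex to a class containing none of its neighbors, and apply the nearly equitable case. Each moved vertex accounts for at most $2+r(r+1)\le2r^2$ recolorings. Deleting the clique leaves an equitable coloring. ∎

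### A.4 Completing the Proof

Start from the initial state of Algorithm 1. In each round, solve (1) and perform the moves supplied by Lemma 4. When all vertices are colored, apply Lemma 5. By Lemma 4(i), more than $t$ rounds are needed with probability at most $ne^{-\varepsilon t}$, so the expected running time is polynomial.

Only moves in $N[u]$ affect $x_u$, and only moves in $N[u]\cup N[v]$ affect $\zeta_{uv}$. These sets have diameter at most 3. The moves of a round are therefore compatible, and their effects on $f$, $F$ and $\Psi$ add.

**Concentration before recoloring.** After centering, $|W_u|\le1$. Let $\gamma_v$ be the sum of $\sigma_u^2$ over the at most $r^2$ vertices within distance 2 of $v$, so $\gamma_v\le r^2$. Put
$$\Psi'=\Psi+r^{-2}\sum_{v\in U}\gamma_v.$$
Initially $\Psi'\le17\sigma^2$, and (2) gives
$$\sum_{v\in U}\mathbb E_v\big[\partial\Psi'+(\partial f)^2\big]\le-r^{-2}\sum_{v\in U}\gamma_v .$$

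A move at $v$ has $|\partial f|\le2r$. Since $0\le\operatorname{Var}_u\le r\sigma_u^2$ and every $\zeta$ lies in $[0,r]$, it also has $|\partial\Psi'|\le5r^3\gamma_v$. In particular, $(\partial\Psi')^2\le25r^8\gamma_v$.

For $|\theta|\le1/(1200r^5)$, set $h=\theta\,\partial f+240\theta^2\,\partial\Psi'$. Then $|h|\le1/120$. By Lemma 1,
$$\sum_{v\in U}\mathbb E_v[h+120h^2]\le240\theta^2\big(-r^{-2}+1200^2\theta^2r^8\big)\sum_{v\in U}\gamma_v\le0 .$$
By Lemma 4(iii), $\exp(\theta f+240\theta^2\Psi')$ is a supermartingale over rounds. Fatou's lemma gives $\mathbb Ee^{\theta f}\le\exp(4080\,\theta^2\sigma^2)$ for the final value of $f$. Optimizing over the allowed $\theta$ shows that, with probability at least $1-\delta/3$,
$$|f|\le128\,\sigma\sqrt{\ln(6/\delta)}+2400\,r^5\ln(6/\delta).\tag{5}$$

**The number of recolorings.** Let $t=\lceil4r^3\ln(3n/\delta)\rceil$. With probability at least $1-\delta/3$, all vertices are colored within $t$ rounds. By Lemma 4(ii), after $t$ rounds each coordinate of $F$ satisfies
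$$\mathbb E\exp\big(\theta(F_c-n/r)\big)\le\exp(16r^8t\theta^2)\qquad\text{for all real }\theta.$$
With probability at least $1-\delta/3$, every coordinate is therefore within
$$8r^4\sqrt{t\ln(6r/\delta)}=O\big(r^{5.5}\log(n/\delta)\big)$$
of $n/r$.

When both events hold, Lemma 5 recolors $O(r^9\log(n/\delta))$ vertices. Each changes $\operatorname{dev}_W$ by at most one. Together with (5), this proves Theorem 2. ∎
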